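\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\Cmax}{\mathcal{C}_{\max}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}
\title{A Short Proof of the Maximal-Error\\ Capacity Advantage of a Single Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Langberg and Effros showed that one bit, sent once, can enlarge the
capacity region of a memoryless network for deterministic codes under
maximal error. We give a short, self-contained proof of their theorem,
with the same network and the same rates. An elementary induction on the
blocklength replaces their appeal to Dueck's outer bound, and the
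analysis of the code reduces to a one-line union bound. A separate
argument shows that in their network the same rates can be reached with
just one of the added 1-bit channels.
\end{abstract}

\section{Introduction}

How much capacity can a network lose when one link is deleted? This is
the \emph{edge removal problem} of Ho, Effros, and
Jalali~\cite{HEJ,JEH}. For deterministic codes under maximal error, the
loss need not shrink with the link. Noorzad, Effros, and
Langberg~\cite{NEL} showed this for a memoryless multiple access channel
(MAC) whose transmitters hear from a \emph{cooperation facilitator} (CF)
at an arbitrarily small positive rate.

Langberg and Effros~\cite{LE} reduced the help to a constant number of
bits, and deduced that even one bit can matter. Their theorem concerns a
network built on Dueck's contraction MAC~\cite{Dueck}. It says that the
rate pair $(1.24,1)$ is in the capacity region when the CF may send
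finitely many bits, and that $(1.19,0.97)$ is outside the region when
the CF is silent.

For the first statement, \cite{LE} samples a four-letter code without
replacement, adds a case-reversed copy of every codeword, and bounds the
list size of the doubled code on a class of good outputs. The second
statement is taken from Dueck's outer bound, whose proof, as we recall
it, rests on isoperimetry in the Hamming cube. The later
treatment~\cite{NLE}, which obtains a sum-capacity gain from a constant
number of bits in a related model, also imports that bound. Ahlswede and
Cai~\cite{AC} characterize the list-code region of a class of MACs that
includes Dueck's.

This note proves both statements without using any outside result. The
main simplification is in the converse. We split a code according to its
last symbol, keep the largest of three classes, and apply induction. No
Hamming distances, isoperimetric inequalities, or entropy estimates
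appear. The induction is in the spirit of Talagrand's proofs of
concentration~\cite{Tal}, but acts directly on the codebooks.

For achievability we keep three ideas of~\cite{LE}: the two-phase
schedule, the reversal of case, and the list index sent to the receiver.
We send the case of every symbol uncoded. Reversal then leaves the
codebook untouched, and all that is needed is a list of independent
random binary words.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:main}
gives the proof. Section~\ref{sec:one}, which that proof does not use,
adds a strengthening: a single bit from the CF to one transmitter
suffices, and the receiver needs no help.

\section{Model}
\label{sec:model}

We recall what is needed of the model in~\cite{LE}. Logarithms are
binary, and $[t]=\{1,\dots,\lfloor t\rfloor\}$. For $E\subseteq[n]$, we
write $\bar E=[n]\setminus E$, and $\bu|_E$ is the restriction of a word
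$\bu$ to $E$.

\subsection{Networks}

In a memoryless network, each node supplies an input and observes an
output at each time step, and a fixed transition law relates the current
outputs to the current inputs. A \emph{1-bit channel} is an extra
directed link that delivers one bit, without noise, at one time step.
That step is fixed with the code and cannot depend on the messages.

\subsection{Codes}

We have two sources, holding messages $M_1\in[2^{NR_1}]$ and
$M_2\in[2^{NR_2}]$, and one receiver that wants both. A code of
blocklength $N$ and rate $(R_1,R_2)$ runs for $N$ steps. Each input of a
node is a deterministic function of its message, if it has one, and of
its earlier observations. At the end, the receiver guesses $(M_1,M_2)$
as a function of its observations.

\subsection{Capacities}

The \emph{maximal error} of a code is the largest, over all message
pairs, of the probability of a wrong guess given that pair.\footnote{This
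is the criterion of~\cite{Dueck,NLE}. The displayed formula in~\cite{LE}
omits the conditioning on the messages, but the use of Dueck's bound
there requires it.}

\begin{definition}
The region $\Cmax(\cN)$ is the closure of the set of rate pairs at
which, for each $\varepsilon>0$ and all large $N$, the network $\cN$ has
a code of blocklength $N$ and maximal error at most $\varepsilon$.
\end{definition}

\subsection{Remarks}

All networks below are deterministic. Hence a code with maximal error
less than $1$ decodes every message pair correctly.

\section{Main result}
\label{sec:main}

In Dueck's MAC, node~1 sends $x\in\{a,b,A,B\}$, node~2 sends
$z\in\{0,1\}$, and the receiver, node~3, observes
\[
W(x,z)=\begin{cases}
(c,0)&\text{if }x\in\{a,b\},\ z=0,\\
(C,1)&\text{if }x\in\{A,B\},\ z=1,\\
(x,z)&\text{otherwise.}
\end{cases}
\]
We use the familiar view of this MAC as an erasure channel. Write
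$x=(s,u)$, where the \emph{case bit} $s$ is $1$ for $A,B$, the
\emph{letter bit} $u$ is $1$ for $b,B$, and each is $0$ otherwise. Then
\begin{quote}
\emph{the receiver always sees $s$ and $z$, and it sees $u$ exactly when
$s\ne z$.}
\end{quote}

The network $\cN_0$ consists of this MAC and a fourth node, the CF.
Noiseless links bring the CF two bits per step from node~1 and one bit
per step from node~2. The network $\cN^+$ has, in addition, a 1-bit
channel $e$ from the CF to node~1 and $k$ 1-bit channels from the CF to
the receiver.

\begin{theorem}[Langberg and Effros~\cite{LE}]
\label{the:main}
There is a finite $k$ for which
\[
(1.24,1)\in\Cmax(\cN^+),\qquad (1.19,0.97)\notin\Cmax(\cN_0).
\]
\end{theorem}

\begin{cor}[\cite{LE}]
\label{cor:main}
The maximal-error capacity region of some network grows strictly when
one 1-bit channel is added to it.
\end{cor}

\begin{IEEEproof}
Since messages may be discarded, $(1.19,0.97)\in\Cmax(\cN^+)$. Insert
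the $k+1$ channels into $\cN_0$ one at a time. One of the insertions
brings this point into the region.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{the:main}: the converse}
\label{sec:converse}

Call a pair of sets $F\subseteq\{a,b,A,B\}^N$ and $G\subseteq\{0,1\}^N$
\emph{decodable} if $W$, applied in each coordinate, is injective on
$F\times G$. Put $\gamma=\sqrt3+\sqrt{3/2}$.

\begin{claim}
\label{claim:converse}
Every decodable pair of length $N$ satisfies
$\sqrt{|F|}\,|G|\le\gamma^N$.
\end{claim}

\begin{IEEEproof}
We use induction on $N$. The claim is trivial if $N=0$ or
$F=\emptyset$. Otherwise, for $z\in\{0,1\}$, let $G_z$ consist of the
words of $G$ that end in $z$. Sort the words $\bx\in F$ into three
classes by the value of $W(x_N,z)$. Let $F_z$ be a largest class, and
put $\alpha_z=|F_z|/|F|$. Then
\[
\alpha_0\ge\tfrac13,\qquad \alpha_1\ge\tfrac13,\qquad
\alpha_0+\alpha_1\ge1.
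\]
The last inequality holds because the words ending in $a$ or $b$ form a
class for $z=0$, and all the others form a class for $z=1$.

The last output is constant on $F_z\times G_z$, so the first $N-1$
outputs distinguish its elements. If $G_z\ne\emptyset$, deleting the
last coordinate of $F_z$ and $G_z$ therefore merges no words and leaves
a decodable pair. By induction,
$\sqrt{\alpha_z|F|}\,|G_z|\le\gamma^{N-1}$, and this is also true if
$G_z=\emptyset$. Hence
\[
\sqrt{|F|}\,|G|\le\bigl(\alpha_0^{-1/2}+\alpha_1^{-1/2}\bigr)\gamma^{N-1}.
\]
The factor in parentheses is decreasing in each variable, so it suffices
to bound it on the segment from $(\frac13,\frac23)$ to
$(\frac23,\frac13)$. It is convex there and equals $\gamma$ at both
ends.
\end{IEEEproof}

In $\cN_0$ the transmitters observe nothing, and the receiver observes
only the MAC. So a code with maximal error less than $1$ has injective
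encoders whose images form a decodable pair. By
Claim~\ref{claim:converse}, every point of $\Cmax(\cN_0)$ satisfies
\[
R_1+2R_2\le\log\gamma^2=\log\bigl(\tfrac92+3\sqrt2\bigr)<\log8.75<3.13.
\]
(For the last step, $2^{3.13}>8\exp(0.09)>8\cdot1.094>8.75$.) Since
$1.19+2\cdot0.97=3.13$, we conclude that
$(1.19,0.97)\notin\Cmax(\cN_0)$.

\subsection{Proof of Theorem~\ref{the:main}: the code}
\label{sec:code}

We take $k=7$. The only estimate needed is the standard random coding
bound for list decoding from erasures (see, e.g.,~\cite{Gur}).

\begin{claim}
\label{claim:list}
For each $n\ge1$ there are words $\bu(w)\in\{0,1\}^n$,
$w\in[2^{0.48n}]$, such that any assignment of bits to at least $n/2$
coordinates matches $\bu(w)$ for fewer than $100$ indices $w$.
\end{claim}

\begin{IEEEproof}
Draw the words independently and uniformly. There are at most $3^n$
assignments and at most $2^{48n}$ sets of $100$ indices, so the
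probability of failure is at most
\[
3^n\cdot2^{48n}\cdot\bigl(2^{-n/2}\bigr)^{100}=(3/4)^n<1.
\]
\end{IEEEproof}

Given $N\ge4$, let $n=\lfloor N/2\rfloor-1$. The messages are
\[
M_1=(\bs',\bs,w),\qquad M_2=(\bz',\bz),
\]
with $\bs',\bs,\bz',\bz\in\{0,1\}^n$ and $w\in[2^{0.48n}]$. Write
$\bs^0=\bs$, and let $\bs^1$ be the bitwise complement of $\bs$. Any
input bit not specified below is $0$.

\subsubsection{Phase 1 (steps $1$ to $n$)}
On the MAC, node~1 sends the case bits $\bs'$ and node~2 sends $\bz'$.
Meanwhile they give the CF $(\bs,w)$ and $\bz$, which take at most $2n$
and $n$ bits, respectively.

\subsubsection{Activation (step $n+1$)}
In each coordinate, exactly one of $\bs^0,\bs^1$ differs from $\bz$. The
CF can thus pick $\beta\in\{0,1\}$ so that
$E=\{i:s^\beta_i\ne z_i\}$ has at least $n/2$ elements. It sends $\beta$
to node~1. To the receiver it sends the rank of $w$ in the set
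\[
L=\{w':\bu(w')|_E=\bu(w)|_E\}.
\]
Seven bits suffice, as $|L|<100$ by Claim~\ref{claim:list}.

\subsubsection{Phase 2 (steps $n+2$ to $2n+2$)}
For $n$ steps, node~1 sends the case bits $\bs^\beta$ with the letter
bits $\bu(w)$, and node~2 sends $\bz$. In step $2n+2$, node~1 sends
$\beta$ as a case bit.

\subsection{Putting it all together}

The receiver reads $\bs'$, $\bz'$, $\bs^\beta$, $\bz$, and $\beta$
directly, so it knows $\bs$ and $E$. It also sees $\bu(w)|_E$. It can
therefore form $L$ and find $w$ from its rank. Every message pair is
decoded correctly.

As $N\to\infty$, the two rates tend to $(2+0.48)/2=1.24$ and $1$. After
discarding messages, we have error-free codes for any $R_1<1.24$ and
$R_2<1$ at every large blocklength. Thus $(1.24,1)\in\Cmax(\cN^+)$, and
Theorem~\ref{the:main} is proved.

\subsection{A strengthening: no help for the receiver}
\label{sec:one}

The proof of Corollary~\ref{cor:main} does not say which channel causes
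the gain. With a longer count in place of Claim~\ref{claim:list}, we can
show that adding $e$ alone to $\cN_0$ is enough.

\begin{theorem}
\label{the:one}
Theorem~\ref{the:main} holds with $k=0$.
\end{theorem}

The bit $\beta$ decides which of two complementary parts of a word the
receiver sees. We now use this choice to avoid collisions altogether, as
in the cuckoo hashing of Pagh and Rodler~\cite{PR}. The obstructions
counted below are the usual ones from that subject (see~\cite{PT}).

\begin{claim}
\label{claim:split}
For all large $n$ there is a set $U\subseteq\{0,1\}^n$ with
$|U|\ge2^{0.48n-1}$ and the following property. For every
$D\subseteq[n]$, it has a partition $U=U_0^D\cup U_1^D$ such that
$\bu\mapsto\bu|_D$ is injective on $U_0^D$ and
$\bu\mapsto\bu|_{\bar D}$ is injective on $U_1^D$.
\end{claim}

\begin{IEEEproof}
Let $K_D$ be the complete bipartite graph with sides $\{0,1\}^D$ and
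$\{0,1\}^{\bar D}$, of sizes $p$ and $q$, where $pq=2^n$. Identify each
word $\bu\in\{0,1\}^n$ with the edge joining $\bu|_D$ to
$\bu|_{\bar D}$. An \emph{obstruction} is a path on $\ell$ vertices
together with two further edges between these vertices. It has $\ell+1$
edges, and a simple bipartite graph on $\ell$ vertices has at most
$\ell^2/4$, so $\ell\ge5$.

The graph $K_D$ has at most $(p+q)2^{n(\ell-1)/2}$ paths on $\ell$
vertices; for even $\ell$ this uses $2\sqrt{pq}\le p+q$. Each path
extends to at most $\ell^4$ obstructions. The sum of $p+q$ over all $D$
is $2\cdot3^n$.

Keep each word independently with probability $2^{-0.52n}$. The expected
number of words kept is $2^{0.48n}$. The expected number of obstructions
kept, summed over all $D$, is at most
\[
2\cdot3^n\sum_{\ell\ge5}\ell^4\,2^{-1.02n-0.02n\ell}
=O\bigl(3^n2^{-1.12n}\bigr).
\]
This is $o(2^{0.48n})$, since $3^5<2^8$. For large $n$, in some outcome
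the kept words thus outnumber the kept obstructions by at least
$2^{0.48n-1}$. Delete a word from each kept obstruction, and let $U$ be
what remains.

Fix $D$ and regard $U$ as a subgraph of $K_D$. A component with two
cycles would contain either three internally disjoint paths with common
ends, or two cycles joined by a path, possibly of length zero. Each of
these becomes a path through all its vertices when two suitable edges
are removed, so each is an obstruction. Hence every component has at
most one cycle.

Direct each tree component away from a root. In each other component,
direct the cycle cyclically and the remaining edges away from it. No two
edges now share a head. Put $\bu$ in $U_0^D$ if its head lies on the
side $\{0,1\}^D$, and in $U_1^D$ otherwise.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{the:one}]
Fix $U$ and its partitions. Run the scheme of Section~\ref{sec:code}
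with the words $\bu(w)$ enumerating $U$, changing only what the CF does.
It computes $D=\{i:s_i\ne z_i\}$, sends node~1 the bit $\beta$ for which
$\bu(w)\in U_\beta^D$, and sends the receiver nothing.

As before, the receiver learns $\bs',\bz',\bs,\bz,\beta$ from the MAC,
so it knows $D$. It sees $\bu(w)|_D$ if $\beta=0$, and
$\bu(w)|_{\bar D}$ if $\beta=1$. By Claim~\ref{claim:split}, this
identifies $\bu(w)$ within $U_\beta^D$. The limiting rates are
unchanged.
\end{IEEEproof}

\section{Conclusions}

The theorem of Langberg and Effros follows from one induction
(Claim~\ref{claim:converse}) and one union bound
(Claim~\ref{claim:list}). Claim~\ref{claim:split} shows in addition that
the single channel from the CF to node~1 already yields the rate pair
$(1.24,1)$. These results concern deterministic codes under maximal
error. We have not addressed the questions raised in~\cite{LE} about
average error or network coding; for the average-error sum-capacity of a
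MAC with a CF, see~\cite{NLE}.

\end{document}
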